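# Gross substitutes bandits are easy for one valuation, hard for two and hopeless for three

Claude

*Autonomous unpublished manuscript*

## Abstract

In many allocation problems (e.g., routing, inventory placement, auctions), the value of a resource drops when its substitutes are also used. Gross substitutes valuations, or M♮-concave functions, are the standard model of this effect. Oki and Sakaue (2024) studied how to maximize such a function from noisy evaluations. With $K$ units, $N$ types and $T$ rounds, they obtained a regret of $O(KN^{1/3}T^{2/3})$, leaving open whether $\sqrt T$ is possible without an exponential factor. We give a polynomial-time algorithm, SWAP-MOSS, whose regret is both $O(K^{3/2}\sqrt{NT})$ and $O(N^3\sqrt{T\log(2K)})$. We then determine the best exponent of $T$, under polynomial dependence on $K$ and $N$, for a sum of any number of such functions. It is $1/2$ for one function, $2/3$ for two, and $1$ for three or more. In particular, learning an efficient allocation among gross substitutes buyers has exponent exactly $2/3$, already with two buyers.

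## 1 Introduction

A learner who splits $K$ units of a resource among $N$ types has exponentially many actions. She can learn quickly only if the reward has some structure. Linear rewards are well understood (Audibert et al., 2014), but they ignore diminishing returns. Submodular rewards capture diminishing returns, but they are hard to maximize even without noise.

*Gross substitutes* valuations (Kelso and Crawford, 1982) lie between these two classes. They coincide with the M♮-concave set functions (Fujishige and Yang, 2003), and they extend to the integer lattice (Murota, 2003). Examples include separable concave returns, matroid rank functions, and the values of assignment and network flow problems. A greedy algorithm maximizes them exactly, so regret can be measured against the true optimum.

**One valuation.** Oki and Sakaue (2024) introduced the corresponding stochastic bandit problem. By showing that the greedy algorithm tolerates local errors, they obtained a simple regret of $O(K^{3/2}\sqrt{N/T})$ and a cumulative regret of $O(KN^{1/3}T^{2/3})$. To our knowledge, these are the best known bounds.

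There was reason to suspect that $T^{2/3}$ is necessary. The greedy algorithm explores partial allocations, which are far from optimal. For submodular rewards, Tajdini et al. (2024) prove that a better rate costs an exponential factor, even against a greedy benchmark.

Two standard tools do not resolve the question. Convex bandit algorithms (Agarwal et al., 2011) would need to evaluate the concave extension, but the rounding that realizes this extension depends on the unknown function. Unimodal bandit algorithms (Combes and Proutière, 2014) explore around a leader, but their guarantees depend on the gaps of the instance.

**Several valuations.** Maximizing a sum of two M♮-concave functions is the valuated matroid intersection problem, which is solvable in polynomial time with exact values (Murota, 1996). It contains welfare maximization with any number of gross substitutes buyers. Roughgarden et al. (2017) show that classical welfare algorithms are fragile when valuations are perturbed. With three matroids, exponentially many exact queries are needed (Doron-Arad et al., 2024). We know of no regret bounds for these sums in the stochastic setting.

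We prove the following results.

- For one valuation, SWAP-MOSS (Section 3) has $\sqrt T$ regret with polynomial factors (Section 4). Its dependence on $N$ and $T$ is optimal for each fixed $K$, and it does not need to know $T$. For fixed $N$, it reduces the dependence on $K$ from polynomial to $\sqrt{\log K}$, for simple regret as well.
- For two valuations, and for markets, the optimal exponent is $2/3$ (Section 5). We give a lower bound and a polynomial-time algorithm that attains this exponent.
- For three valuations, a known type of construction gives nearly linear regret (Section 2), which completes the classification.

These exponents are those of easy, hard and hopeless partial monitoring games (Bartók et al., 2014). Here they arise from the requirement of polynomial factors. We do not determine the optimal dependence on $K$.

## 2 Gross substitutes bandits

Let $K\ge1$ and $N\ge2$. The action set $\mathcal X$ is a subset of $\{x\in\mathbb N^N:\sum_i x_i=K\}$, where $0\in\mathbb N$. The learner knows one point of $\mathcal X$ and can test membership. There are $m$ unknown valuations $f_1,\dots,f_m:\mathcal X\to[0,1]$. At round $t$, she selects $x_t\in\mathcal X$ and observes
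$$f_a(x_t)+\xi_{t,a},\qquad a=1,\dots,m.$$
The noise vectors are i.i.d., with centered $1$-sub-Gaussian coordinates. Our lower bounds use independent standard Gaussians. We write $e_i$ for the $i$-th unit vector.

**Assumption 1.** *Each valuation $f$ is M-concave: for all $x,y\in\mathcal X$ and every $i$ with $x_i>y_i$, there is $j$ with $x_j<y_j$ such that $x-e_i+e_j$ and $y+e_i-e_j$ belong to $\mathcal X$ and*
$$f(x)+f(y)\le f(x-e_i+e_j)+f(y+e_i-e_j).$$

This covers the setting of Oki and Sakaue (2024). Indeed, an M♮-concave function under the constraint $\sum_i x_i\le K$ becomes M-concave once we add a type that holds the unused units. When $\mathcal X\subseteq\{0,1\}^N$, we identify actions with sets.

**Learning problem.** The reward is $\mu=\frac1m\sum_a f_a$. The gap of an action and the regret are
$$\Delta(x)=\max_{y\in\mathcal X}\mu(y)-\mu(x),\qquad R_T=\mathbb E\sum_{t=1}^T\Delta(x_t).$$
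Treating each action as a separate arm gives $O(\sqrt{|\mathcal X|T})$, but $|\mathcal X|$ can be exponential. We therefore define $\alpha_m$ as the infimum of the $\alpha$ for which some policy guarantees $R_T\le\mathrm{poly}(K,N)\,T^\alpha$ on all instances and horizons.

A lower bound for given $K$ and $N$ also holds for larger values. To see this, translate $\mathcal X$ by a multiple of $e_1$ and add unused types.

**Three valuations.** We first rule out the general case, by adapting the paving matroid constructions used for three-matroid intersection (see Doron-Arad et al., 2024).

**Proposition 1.** *Let $m=3$, $K\ge2$, $N=K^2$ and $T\le K!/2$. For every policy, there is an instance with $R_T\ge T/(6K)$.*

Since $K=O(\log T)$ suffices, $\alpha_3=1$. Adding zero valuations gives $\alpha_m=1$ for every $m\ge3$. The rest of the paper treats $m=1$ and $m=2$.

## 3 The SWAP-MOSS algorithm

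**Notation.** Let $f$ be M-concave. The *gain* of a vector $u$ at $x$ is $f(x+u)-f(x)$, and $u$ is *feasible* if $x+u\in\mathcal X$. The *moves* at $x$ are the transfers of a dyadic amount between two types,
$$\mathcal M(x)=\{2^h(e_j-e_i):\ i\ne j,\ h\in\mathbb N,\ 2^h\le x_i\}.$$
We set
$$L=\min\{K,N^2\},\qquad D=\min\{K,\ N\log_2(1+2K/N)\}.$$

**Local gains control the gap.** The next lemma is classical (Murota, 1996, 2003).

**Lemma 1.** *For $x,y\in\mathcal X$, there are $r\le K$ pairs $(i_a,j_a)$ with $\sum_a e_{i_a}=(x-y)_+$ and $\sum_a e_{j_a}=(y-x)_+$, such that each $e_{j_a}-e_{i_a}$ is feasible at $x$ and their gains sum to at least $f(y)-f(x)$.*

With moves of all dyadic lengths, the number of terms can be bounded independently of $K$.

**Lemma 2.** *For every $x\in\mathcal X$, there is a set of at most $L$ distinct feasible moves in $\mathcal M(x)$ whose gains are positive and sum to at least $\frac12(\max f-f(x))$.*

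**SWAP-MOSS.** The algorithm keeps a complete allocation and repeatedly runs MOSS (Audibert and Bubeck, 2009) on a random sample of its neighbors.

> **Algorithm 1: SWAP-MOSS**
>
> Start from any $x^0\in\mathcal X$ and set $\kappa=8L$. For phases $s=1,2,\dots$:
>
> 1. Draw $\lceil|\mathcal M(x^{s-1})|/(2L)\rceil$ moves independently and uniformly from $\mathcal M(x^{s-1})$.
> 2. Let $\mathcal A_s$ contain $x^{s-1}$ and the points $x^{s-1}+u$ for the feasible drawn moves $u$.
> 3. Run a fresh copy of MOSS on the arms $\mathcal A_s$ for $n_s=\lceil(1+1/\kappa)^s\rceil$ rounds.
> 4. Let $x^s$ be the action played at a uniformly random round of this phase.

Because of Step 4, the expected regret of phase $s$ is exactly $n_s\,\mathbb E\Delta(x^s)$. Any bound on the progress of the search therefore also bounds the cost of exploring. Random exchanges are familiar from the down-up walk on matroid bases (Anari et al., 2019), and dyadic steps from scaling algorithms (Moriguchi et al., 2002).

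**Lemma 3.** *For $m=1$, every phase satisfies $|\mathcal A_s|\le3ND/L$ and*
$$\mathbb E\Big[\max_{y\in\mathcal A_s}f(y)-f(x^{s-1})\,\Big|\,x^{s-1}\Big]\ge\frac{\Delta(x^{s-1})}{\kappa}.$$

**Algorithmic complexity.** Each round uses $\mathrm{poly}(N,\log K)$ arithmetic operations and membership tests.

## 4 Bandits with one valuation

**Setup.** Here $m=1$ and $\mu=f$.

**Lower bound.** Linear functions already give the following bound, by a standard argument (e.g., Audibert et al., 2014).

**Proposition 2.** *For every policy and all $K,N,T$, there is an instance with*
$$R_T\ge\tfrac1{20}\min\Big\{T,\sqrt{N\min\{K,N\}\,T}\Big\}.$$

**Upper bound.** SWAP-MOSS attains the same rate in $T$.

**Theorem 1.** *There is a universal constant $C$ such that, under Assumption 1 and for every $T$, SWAP-MOSS satisfies*
$$R_T\le C\,L\sqrt{NDT}.$$
*In particular, $R_T=O(K^{3/2}\sqrt{NT})$ and $R_T=O(N^3\sqrt{T\log(2K)})$.*

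Note that $KN^{1/3}T^{2/3}=(K^{3/2}\sqrt{NT})^{2/3}\,T^{1/3}$. Up to constants, Theorem 1 thus improves the earlier regret bound whenever that bound is below $T$.

Recommending the action of a uniformly random round gives simple regret $R_T/T$. This recovers the simple regret bound of Oki and Sakaue (2024), and improves it when $K\gg N$. A factor $L$, and a logarithmic term when $K>N$, separate Theorem 1 from Proposition 2.

**Proof sketch (full proof in Appendix E).** Let $A$ bound the number of arms. Each phase shrinks the expected gap by a factor $1-1/\kappa$ and adds an error $O(\sqrt{A/n_s})$. Phase lengths change only by a constant factor over $\kappa$ phases, so the gap stays of order $\kappa\sqrt{A/n_s}$. At round $t$, the phase length is about $t/\kappa$. Summing over rounds gives $\kappa^{3/2}\sqrt{AT}$.

## 5 Bandits with two valuations

### Sums of two valuations

**Setup.** Here $m=2$. The learner observes both terms, and the noiseless problem is still solvable in polynomial time.

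**Lower bound.** Nevertheless, $\sqrt T$ regret is out of reach until the horizon is exponentially large.

**Theorem 2.** *Let $k,d\ge2$ and $b\ge1$ be integers, $K=bk$, $N=dK$ and $T\le d^k/4$. For every policy, even one that knows $f_2$, there is an instance with*
$$R_T\ge\frac1{32k}\min\Big\{T,\ \Big(\frac{KN}{k^2}\Big)^{1/3}T^{2/3}\Big\}.$$

One can always take $k=\lceil\log_2(4T)\rceil$. The bound is then $\min\{T,(KN)^{1/3}T^{2/3}\}$ up to logarithmic factors.

**Upper bound.** We make the cycle-canceling method of Murota (1996) robust to noise. For later use, we allow $f_1$ and $f_2$ to be M-concave on different known sets $\mathcal X_1$ and $\mathcal X_2$.

The *exchange graph* at $x\in\mathcal X_1\cap\mathcal X_2$ has a left vertex $i$ for each type with $x_i\ge1$, and a right vertex $j'$ for each type $j$. For each such pair, including $i=j$, let $y=x-e_i+e_j$.

- If $y\in\mathcal X_1$, there is an arc $i\to j'$ of weight $f_1(y)-f_1(x)$.
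- If $y\in\mathcal X_2$, there is an arc $j'\to i$ of weight $f_2(y)-f_2(x)$.

We write $w$ for these weights. The *length* $\ell(C)$ of a simple directed cycle is half its number of arcs, so $\ell(C)\le K$. The point $x_C$ is obtained from $x$ by removing one unit for each left vertex of $C$ and adding one for each right vertex.

The true gain of $x_C$ can be far below $w(C)$, because exchanges interact. Exact algorithms avoid this by breaking ties toward short cycles, but noise makes ties undetectable. We use a logarithmic penalty on length instead.

> **Algorithm 2: one cycle step at accuracy $\eta>0$**
>
> Given estimated weights $\hat w$, let $\bar w(C)=\hat w(C)/\ell(C)$.
>
> 1. Select a simple cycle $C$ maximizing $\bar w(C)-3\eta\ln\ell(C)$.
> 2. Return $x^+=x_C$ if $\bar w(C)>2\eta$, and $x^+=x$ otherwise.

**Lemma 4.** *Let $F=f_1+f_2$ and $G(x)=\max_{\mathcal X_1\cap\mathcal X_2}F-F(x)$. Algorithm 2 runs in time $\mathrm{poly}(K,N)$. If every arc weight is estimated within $\eta$, then $x^+\in\mathcal X_1\cap\mathcal X_2$ and*
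$$G(x^+)\le(1-1/K)\,G(x)+(4+3\ln K)\,\eta.$$

Our policy performs $\lceil K\ln T\rceil$ such steps and then commits to the last point.

**Theorem 3.** *For $m=2$ and a known horizon, there is a policy with $\mathrm{poly}(K,N)$ operations per round and*
$$R_T=O\big(K^{4/3}N^{1/3}T^{2/3}\ln^{4/3}(eKT)\big).$$

Together, our results give $\alpha_1=1/2$, $\alpha_2=2/3$, and $\alpha_m=1$ for $m\ge3$.

### Markets

**Setup.** There are $p$ buyers and $N$ goods, with integer supplies $q_j$ summing to $K$. Buyer $a$ has an unknown M♮-concave valuation $v_a$ on $\prod_j\{0,\dots,q_j\}$, with $v_a(0)=0$. An action assigns bundles whose total does not exceed the supply. Its reward is the welfare, that is, the sum of the buyers' values, which we assume lies in $[0,1]$. The learner observes only a noisy value of the welfare.

**Corollary 1.** *A polynomial-time policy has regret $O(K^{4/3}(pN)^{1/3}T^{2/3}\ln^{4/3}(eKT))$. Conversely, let $k=\lceil\log_2(4T)\rceil$. With two buyers and $2k$ goods in unit supply, every policy has regret at least $T^{2/3}/(32k)$ on some instance. This holds even if it observes a noisy value for each buyer.*

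**Why is a second valuation costly?** With one valuation, comparisons among nearly optimal actions are enough to find a better one. With two, all nearly optimal actions except the best can have exactly the same values.

In our construction, $k$ groups of goods sit on a ring of $k$ slots, and each good fits two adjacent slots. The first valuation is the weight of the best assignment. The second rewards taking one good from each group. For such a choice, only two complete assignments exist: all goods stay, or all goods shift. The first valuation is then a constant plus the positive part of a linear function, which can hide a single good action, as in ReLU bandits (Dong et al., 2021). To find it, the learner must unbalance the groups and pay a price that does not shrink with the signal.

## References

Agarwal, A., Foster, D., Hsu, D., Kakade, S., and Rakhlin, A. (2011). Stochastic convex optimization with bandit feedback. *NeurIPS*.

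Anari, N., Liu, K., Oveis Gharan, S., and Vinzant, C. (2019). Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid. *STOC*.

Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.

Audibert, J.-Y., Bubeck, S., and Lugosi, G. (2014). Regret in online combinatorial optimization. *Mathematics of Operations Research*.

Bartók, G., Foster, D., Pál, D., Rakhlin, A., and Szepesvári, C. (2014). Partial monitoring: Classification, regret bounds, and algorithms. *Mathematics of Operations Research*.

Combes, R. and Proutière, A. (2014). Unimodal bandits: Regret lower bounds and optimal algorithms. *ICML*.

Dong, K., Yang, J., and Ma, T. (2021). Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. *NeurIPS*.

Doron-Arad, I., Kulik, A., and Shachnai, H. (2024). You (almost) can't beat brute force for 3-matroid intersection. arXiv preprint.

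Fujishige, S. and Yang, Z. (2003). A note on Kelso and Crawford's gross substitutes condition. *Mathematics of Operations Research*.

Kelso, A. and Crawford, V. (1982). Job matching, coalition formation, and gross substitutes. *Econometrica*.

Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.

Lehmann, B., Lehmann, D., and Nisan, N. (2006). Combinatorial auctions with decreasing marginal utilities. *Games and Economic Behavior*.

Moriguchi, S., Murota, K., and Shioura, A. (2002). Scaling algorithms for M-convex function minimization. *IEICE Transactions on Fundamentals*.

Murota, K. (1996). Valuated matroid intersection I: Optimality criteria, and II: Algorithms. *SIAM Journal on Discrete Mathematics*.

Murota, K. (2003). *Discrete Convex Analysis*. SIAM.

Murota, K. (2018). Multiple exchange property for M♮-concave functions and valuated matroids. *Mathematics of Operations Research*.

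Oki, T. and Sakaue, S. (2024). No-regret M♮-concave function maximization: Stochastic bandit algorithms and NP-hardness of adversarial full-information setting. *NeurIPS*.

Roughgarden, T., Talgam-Cohen, I., and Vondrák, J. (2017). When are welfare guarantees robust? *APPROX*.

Tajdini, A., Jain, L., and Jamieson, K. (2024). Nearly minimax optimal submodular maximization with bandit feedback. *NeurIPS*.

## A Outline

- Appendix B states the published results that we use.
- Appendix C proves Proposition 1.
- Appendix D proves Lemmas 1–3.
- Appendix E proves Proposition 2 and Theorem 1.
- Appendix F proves the results of Section 5.

## B Known results

A *valuated matroid* is an M-concave set function, extended by $-\infty$ outside its domain. In Facts 1 and 2, $\omega$ is a valuated matroid and $B,B'$ are in its domain.

**Fact 1** (multiple exchange; Murota, 2018). *For every $I\subseteq B\setminus B'$, there is $J\subseteq B'\setminus B$ with $|J|=|I|$ and*
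$$\omega(B)+\omega(B')\le\omega(B-I+J)+\omega(B'-J+I).$$

**Fact 2** (unique-max lemma; Murota, 1996, Part I). *Let $I\subseteq B$, and let $J$ be disjoint from $B$ with $|J|=|I|$. Join $u\in I$ and $v\in J$ by an edge of weight $\omega(B-u+v)-\omega(B)$ whenever this is finite. If this graph has exactly one perfect matching of maximum weight, then that weight equals $\omega(B-I+J)-\omega(B)$.*

**Fact 3** (Murota, 2003; Lehmann et al., 2006). *A sum of M♮-concave functions of disjoint variables is M♮-concave. The restriction of an M♮-concave function to $\sum_ix_i=K$ is M-concave. In a bipartite graph of goods and slots with nonnegative weights, the maximum weight of a matching that uses only goods of $S$ is an M♮-concave function of $S$.*

In particular, the number of classes of a partition that $S$ meets is M♮-concave: use one slot per class.

**Fact 4** (Lattimore and Szepesvári, 2020, Theorem 9.1). *On $A$ arms with $1$-sub-Gaussian noise, the regret of MOSS with horizon $n$ is at most $39\sqrt{An}$ plus the sum of the gaps.*

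With means in $[0,1]$, the regret is also at most $n$. It is therefore at most $40\sqrt{An}$ for every $n$.

**From vectors to sets.** Let $f$ be M-concave on $\mathcal X$. Take $K+1$ copies of each type. For a set $B$ of copies with count vector $x$, let $\omega(B)=f(x)$ if $x\in\mathcal X$, and $-\infty$ otherwise.

Then $\omega$ is a valuated matroid. Indeed, let $B,B'$ have counts $x,y\in\mathcal X$, and let $u\in B\setminus B'$ have type $i$. If $B'\setminus B$ contains a copy of $i$, exchanging it with $u$ changes no count. Otherwise $x_i>y_i$. Assumption 1 then gives a type $j$ with $x_j<y_j$, and $B'\setminus B$ contains a copy of $j$.

We represent each $x\in\mathcal X$ by the first $x_i$ copies of each type $i$.

## C Three valuations cannot be learned

**Proof of Proposition 1.** Let $\mathcal X$ consist of the $K$-subsets of a $K\times K$ grid. Let $Kf_1(S)$ be the number of rows that $S$ meets, and $Kf_2(S)$ the number of columns. Both are M-concave by Fact 3. A set that meets all rows and columns is a *permutation*.

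Fix a permutation $S^\star$ and call every other permutation *low*. Set $f_3=1-1/K$ on low sets and $f_3=1$ elsewhere. Two distinct permutations differ in at least two cells, so two low sets are never one swap apart.

We check Assumption 1 for $f_3$. Take $S,S'\in\mathcal X$ and $i\in S\setminus S'$.

- If $|S\setminus S'|=1$, the exchange swaps $S$ and $S'$, and equality holds.
- If $|S\setminus S'|=2$, there are two candidates $j$. Each set produced by one candidate is one swap away from each set produced by the other. Hence one candidate produces no low set.
- If $|S\setminus S'|\ge3$, at most one $j$ makes $S-i+j$ low, and at most one makes $S'+i-j$ low. Again, some candidate produces no low set.

In the last two cases, the right-hand side of the exchange inequality equals $2$, so the inequality holds.

We have $\mu(S^\star)=1$, and every other action has gap at least $1/(3K)$. Until $S^\star$ is played, the observations agree with those of the problem in which all permutations are low. For a uniform $S^\star$, the probability of ever playing it is thus at most $T/K!\le1/2$. The average regret is at least $T/(6K)$. ∎

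## D Local guarantees: Lemmas 1–3

**Proof of Lemma 1.** We use induction on $r=\|x-y\|_1/2\le K$. The case $r=0$ is trivial. Otherwise, take $i$ with $x_i>y_i$, take $j$ from Assumption 1, and let $y'=y+e_i-e_j$. Then
$$f(y)-f(y')\le f(x-e_i+e_j)-f(x).$$
Moreover, $(x-y')_+=(x-y)_+-e_i$ and $(y'-x)_+=(y-x)_+-e_j$. Add $(i,j)$ to the pairs obtained for $x$ and $y'$. ∎

**Proof of Lemma 2.** *Splitting.* Let $u$ be feasible at $x$, with $u_i<0$. Apply Fact 1 to the sets representing $x$ and $x+u$, where $I$ consists of all copies of type $i$ in their difference. This gives $u=u'+u''$ with the following properties:

- both parts are feasible at $x$;
- each coordinate of each part lies between $0$ and the same coordinate of $u$;
- $u'$ is negative only at $i$, and $u''_i=0$;
- the gain of $u$ is at most the sum of the gains of $u'$ and $u''$.

Exchanging the roles of the two sets gives the same statement for a positive coordinate.

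Let $x^\star$ maximize $f$. Split $x^\star-x$ repeatedly by its negative coordinates, and then split each part by its positive coordinates. We obtain integers $s_{ij}\in[0,x_i]$ with $\sum_{i\ne j}s_{ij}\le K$ and
$$f(x^\star)-f(x)\le\sum_{i\ne j}\phi_{ij}(s_{ij}),\qquad\phi_{ij}(s)=f\big(x+s(e_j-e_i)\big)-f(x).\tag{1}$$
All these points belong to $\mathcal X$, and at most $L$ of the $s_{ij}$ are nonzero.

*Rounding.* Apply Assumption 1 to two points of $\mathcal X$ on the line $x+s(e_j-e_i)$. The only possible exchange moves each point one step toward the other. Hence the feasible $s$ form an interval of integers. Taking points two steps apart shows that $\phi_{ij}$ is concave on this interval.

For each positive term of (1), let $h=\lfloor\log_2s_{ij}\rfloor$. The move $2^h(e_j-e_i)$ is feasible and belongs to $\mathcal M(x)$. Since $\phi_{ij}(0)=0$, concavity gives $\phi_{ij}(2^h)\ge\phi_{ij}(s_{ij})/2$. Summing over the positive terms proves the claim. ∎

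**Proof of Lemma 3.** Let $x=x^{s-1}$ and $M=|\mathcal M(x)|\ge1$. The number of $h$ with $2^h\le x_i$ is at most $\min\{x_i,\log_2(1+2x_i)\}$. By Jensen's inequality, $M\le ND$. Since $D\ge\min\{K,N\}$, we have $L\le ND$. Therefore
$$|\mathcal A_s|\le\frac M{2L}+2\le\frac{3ND}L.$$

Let $\mathcal G$ be the set of moves from Lemma 2, and let $\nu=\lceil M/(2L)\rceil$ be the number of draws. For $u\in\mathcal G$, consider the event that one draw equals $u$ and all others fall outside $\mathcal G$. Its probability is at least
$$\frac\nu M\Big(1-\frac{(\nu-1)L}M\Big)\ge\frac1{4L}.$$
These events are disjoint. The best gain in $\mathcal A_s$ is always nonnegative, because $x\in\mathcal A_s$. Its expectation is thus at least $\frac1{4L}\cdot\frac{\Delta(x)}2=\Delta(x)/\kappa$. ∎

## E Analysis for one valuation

### Lower bound

**Proof of Proposition 2.** Form $g=\min\{K,\lfloor N/2\rfloor\}$ groups of $d=\lfloor N/g\rfloor\ge2$ types. An action selects one type per group, and we pad the instance as in Section 2. Each group has a hidden correct type, drawn uniformly and independently. Let $f$ be $\varepsilon$ times the number of correct selections, with $\varepsilon=\min\{1/g,\frac12\sqrt{d/T}\}$. Exchanges within a group show that $f$ is M-concave.

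Fix one group and the correct types of the others. Let $P_o$ be the law of the interaction when type $o$ is correct in this group, and $P_0$ the law when none is. If $T_o$ counts the selections of $o$, then $\mathrm{KL}(P_0,P_o)=\varepsilon^2\,\mathbb E_0T_o/2$. By the inequalities of Pinsker and Jensen,
$$\frac1d\sum_o\mathbb E_oT_o\le\frac Td+T\sqrt{\frac{\varepsilon^2T}{4d}}\le\frac{3T}4.$$
The average regret is therefore at least $g\varepsilon T/4=\min\{T/4,\ g\sqrt{dT}/8\}$. We conclude with $g\ge\min\{K,N\}/3$ and $gd\ge N/2$. ∎

### Upper bound

**Proof of Theorem 1.** Let $A=3ND/L$, $\lambda=1+1/\kappa$ and $g_s=\mathbb E\Delta(x^s)$. Given the past and $\mathcal A_s$, Step 4 and Fact 4 show that the expectation of $f(x^s)$ is at least $\max_{\mathcal A_s}f-40\sqrt{A/n_s}$. By Lemma 3 and $n_s\ge\lambda^s$,
$$g_s\le(1-1/\kappa)\,g_{s-1}+40\sqrt A\,\lambda^{-s/2}.$$
We have $g_0\le1$ and $(1-1/\kappa)\sqrt\lambda\le1-1/(2\kappa)$. By induction,
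$$g_s\le80\kappa\sqrt A\,\lambda^{-s/2}.$$
Since $n_s\le2\lambda^s$, the expected regret of phase $s$ is
$$n_sg_s\le160\kappa\sqrt A\,\lambda^{s/2}.\tag{2}$$

Let $S$ be the phase that contains round $T$. Gaps are nonnegative, so completing this phase can only increase the regret. Moreover,
$$T\ge1+\sum_{s=1}^{S-1}\lambda^s=\kappa(\lambda^S-1),$$
which gives $\lambda^{S/2}-1\le\sqrt{T/\kappa}$. As $\lambda\le2$,
$$\sum_{s=1}^S\lambda^{s/2}=\kappa(\lambda+\sqrt\lambda)(\lambda^{S/2}-1)\le3.5\sqrt{\kappa T}.$$
Summing (2) yields $R_T\le560\,\kappa^{3/2}\sqrt{AT}$. Substituting $\kappa=8L$ and $A=3ND/L$ proves the main bound. The two special cases follow from $L,D\le K$, and from $L\le N^2$ and $D\le N\log_2(2K)$. ∎

## F Analysis for two valuations

### Lower bound

**Proof of Theorem 2.** Set
$$\varepsilon=\min\Big\{\frac14,\Big(\frac{KN}{4k^2T}\Big)^{1/3}\Big\}.$$

*The instance.* There are $b$ rings. Each ring has $k$ slots and $k$ groups, both indexed by $g\in\mathbb Z/k\mathbb Z$, and each group has $d$ goods. We write $E_\rho$ for the goods of ring $\rho$. Each ring has an independent uniform *code* in $\{1,\dots,d\}^k$, which marks one correct good per group. A good of group $g$ can be matched to two slots of its ring:

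- to slot $g$, with weight $1$;
- to slot $g+1$, with weight $1+\varepsilon/k$ if the good is correct, and $1+\varepsilon/k-\varepsilon$ otherwise.

Let $v(S)$ be the maximum weight of a matching that uses only goods of $S$. Let $c(S)$ be the number of groups that $S$ meets. The actions are all sets of $K$ goods, and
$$f_1=\frac v{2K},\qquad f_2=\frac c{2K}.$$
Both take values in $[0,1]$ and are M-concave by Fact 3.

*Values.* A ring is *balanced* in $S$ if $S$ contains exactly one good of each of its groups. It is *open* if, in addition, all these goods are correct.

Each ring contributes at most $k+\varepsilon$ to $v$. A balanced ring has exactly two perfect matchings. Their weights are $k$ and $k+\varepsilon-j\varepsilon$, where $j$ is the number of incorrect goods. Any other matching has weight at most $(k-1)(1+\varepsilon/k)<k$. Hence a balanced ring contributes $k+\varepsilon$ if it is open, and exactly $k$ otherwise. In particular, opening all rings is optimal.

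*Gaps.* Suppose that $S$ misses $u$ groups and leaves $U$ rings unbalanced. Since $|S|=K$, exactly $u$ of its goods are in excess of one per group. An unbalanced ring has a missed group or an excess good, so $U\le2u$. Also, the unbalanced rings together contain exactly $kU$ goods of $S$.

The quantity $4K\Delta(S)$ is at least $u$, plus $\varepsilon$ for each balanced ring that is not open. Using $u\ge U/4+U/4$ and $\varepsilon\le1/4$, we get
$$4K\Delta(S)\ge\sum_\rho\Big(\frac{|S\cap E_\rho|}{4k}\,\mathbf 1\{\rho\text{ unbalanced}\}+\varepsilon\,\mathbf 1\{\rho\text{ not open}\}\Big).\tag{3}$$

*Information.* Fix a ring $\rho$ and the codes of the other rings. Let $P_z$ be the law of the interaction when $\rho$ has code $z$. Let $P_0$ be the law when all its goods are incorrect. With $S_t$ the action at round $t$, define
$$W_t=\sum_{s\le t}|S_s\cap E_\rho|\,\mathbf 1\{\rho\text{ unbalanced in }S_s\},\qquad Q=\frac{KN}{\varepsilon^2k}.$$
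Let $\tau_z$ be the first round at which $W_t>Q$ or $S_t\cap E_\rho$ is exactly the set of goods marked by $z$. Set $\tau_z=T+1$ if there is none. The event
$$\mathcal E_z=\{\tau_z\le T\text{ and }W_{\tau_z}\le Q\}$$
is determined by the transcript stopped just before the observation of round $\tau_z$.

Consider a round $t<\tau_z$. If $\rho$ is balanced, the observations have the same law under $P_0$ and $P_z$. Otherwise, let $\gamma_t(z)\le k$ be the number of goods of $S_t\cap E_\rho$ marked by $z$. Marking a good raises the weight of any matching by at most $\varepsilon$. The two values of $f_1(S_t)$ therefore differ by at most $\varepsilon\gamma_t(z)/(2K)$.

By the chain rule and $\gamma_t(z)^2\le k\gamma_t(z)$, the divergence between the stopped transcripts under $P_0$ and $P_z$ satisfies
$$\mathrm{KL}_z\le\frac{\varepsilon^2k}{8K^2}\ \mathbb E_0\sum_{t\le T}\gamma_t(z)\,\mathbf 1\{W_t\le Q,\ \rho\text{ unbalanced in }S_t\}.$$
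Neither $P_0$ nor the indicator depends on $z$, and the average of $\gamma_t(z)$ over $z$ is $|S_t\cap E_\rho|/d$. Thus the average of $\mathrm{KL}_z$ is at most
$$\frac{\varepsilon^2kQ}{8K^2d}=\frac18.$$
At most $T$ codes are played in any run, so the average of $P_0(\mathcal E_z)$ is at most $T/d^k\le1/4$. The inequalities of Pinsker and Jensen then give
$$d^{-k}\sum_zP_z(\mathcal E_z)\le\frac14+\sqrt{\frac1{16}}=\frac12.$$

*Conclusion.* Outside $\mathcal E_z$, either $W_T>Q$ or the ring is never open. The terms of ring $\rho$ in (3), summed over rounds, then total at least $\min\{Q/(4k),\varepsilon T\}$. By our choice of $\varepsilon$, this minimum is $\varepsilon T$. Averaging over the codes and summing over the rings, the regret is at least
$$\frac b{4K}\cdot\frac{\varepsilon T}2=\frac{\varepsilon T}{8k},$$
which implies the stated bound. ∎

### Upper bound

**Proof of Lemma 4.** *Computation.* The graph contains the zero-weight cycles $i\to i'\to i$, so a maximizer exists. Dynamic programming finds the heaviest closed walk of each length $\ell\le K$. A closed walk that is not simple splits into two shorter ones. One of them has at least the same mean weight, and hence a strictly larger score. The best-scoring walk is therefore a simple cycle.

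*The gain of the selected cycle equals its weight.* Let $C$ be the selected cycle and $\ell=\ell(C)$. Its left-to-right arcs form a perfect matching $M$ of its vertices. Let $M'$ be another perfect matching of these vertices by left-to-right arcs, and let $r=|M'\setminus M|\ge1$.

Subtract $\bar w(C)/2$ from every estimated arc weight, and call the result $\tilde w$. Since $\tilde w(C)=0$, there is a potential $\psi$ on the vertices of $C$ such that the path along $C$ from $u$ to $v$ has $\tilde w$-weight $\psi(v)-\psi(u)$.

Each arc $e=(u,v)$ of $M'\setminus M$, followed by the path along $C$ from $v$ to $u$, forms a simple cycle $C_e$. Its length $\ell_e$ lies in $\{1,\dots,\ell-1\}$. By the choice of $C$,
$$\tilde w(e)+\psi(u)-\psi(v)=\ell_e\big(\bar w(C_e)-\bar w(C)\big)\le-3\eta\,\ell_e\ln\frac\ell{\ell_e}\le-3\eta\ln2.\tag{4}$$
The last step holds because $a\mapsto a\ln(\ell/a)$ is concave and is at least $\ln2$ at $a=1$ and at $a=\ell-1$.

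For an arc of $M$, the left-hand side of (4) is zero. The sets $M'\setminus M$ and $M\setminus M'$ have the same tails and the same heads. When we sum (4), the potentials and the shifts therefore cancel, and $\hat w(M')-\hat w(M)\le-3\eta r\ln2$. This difference involves $2r$ estimated weights, so
$$w(M')-w(M)\le\eta r\,(2-3\ln2)<0.$$
Thus $M$ is the unique perfect matching of maximum true weight.

Apply Fact 2 to the set representing $x$. Take for $I$ one used copy per left vertex of $C$, and for $J$ one unused copy per right vertex. We get $x_C\in\mathcal X_1$ and $f_1(x_C)-f_1(x)=w(M)$. The same argument applies to $f_2$ and the right-to-left arcs. Hence
$$x_C\in\mathcal X_1\cap\mathcal X_2,\qquad F(x_C)-F(x)=w(C).\tag{5}$$

*Progress.* Some simple cycle $C^\star$ satisfies $w(C^\star)/\ell(C^\star)\ge G(x)/K$. If $G(x)=0$, take a zero-weight cycle. Otherwise, apply Lemma 1 to $f_1$ and to $f_2$, with $y$ a maximizer of $F$. The resulting arcs form a multigraph in which each vertex has equal in-degree and out-degree. It decomposes into simple cycles of total length at most $K$ and total weight at least $G(x)$, and one of them is as required.

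Estimated mean weights are within $2\eta$ of the true ones. Comparing the scores of $C$ and $C^\star$ gives
$$\bar w(C)\ge G(x)/K-2\eta-3\eta\ln K.$$
If $\bar w(C)>2\eta$, then (5) gives a gain of at least $\ell\,(\bar w(C)-2\eta)\ge\bar w(C)-2\eta$. Otherwise, the gain is $0\ge\bar w(C)-2\eta$. In both cases,
$$F(x^+)-F(x)\ge G(x)/K-(4+3\ln K)\,\eta.\qquad∎$$

**Proof of Theorem 3.** Set
$$\Lambda=\ln(eKT),\qquad\eta=(KN\Lambda/T)^{1/3},\qquad H=\lceil K\ln T\rceil,\qquad n=\lceil8\eta^{-2}\ln(4T^2)\rceil.$$
If $\eta>1$, the claim follows from $R_T\le T$, so assume $\eta\le1$.

The policy performs $H$ steps. In each, it plays every point $x-e_i+e_j$ of $\mathcal X$ exactly $n$ times. There are at most $KN$ such points, including $x$ itself. It estimates the arc weights from these fresh samples and applies Algorithm 2. If the result is infeasible, it keeps $x$. After the last step, it always plays the current point.

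If $HKNn\ge T$, then $R_T\le HKNn$. Otherwise, the policy computes at most $2T$ sample means. Given the past, each has error above $\eta/2$ with probability at most $2e^{-n\eta^2/8}\le1/(2T^2)$. With probability at least $1-1/T$, all arc weights are thus accurate within $\eta$. On this event, Lemma 4 shows that the final point satisfies
$$G\le2/T+K(4+3\ln K)\,\eta.$$
Since $\Delta=G/2$, in both cases
$$R_T\le HKNn+2+TK(4+3\ln K)\,\eta=O\Big(\frac{K^2N\Lambda^2}{\eta^2}+TK\Lambda\eta\Big).$$
Substituting $\eta$ proves the theorem. ∎

### Markets

**Proof of Corollary 1.** *Upper bound.* Add a buyer $0$ with zero valuation, who holds the unallocated goods. Use the $(p+1)N$ types $(a,j)$, and define
$$\mathcal X_1=\Big\{x:\ 0\le x_{a,j}\le q_j,\ \sum_{a,j}x_{a,j}=K\Big\},\qquad f_1(x)=\sum_av_a(x_{a,\cdot}),$$
$$\mathcal X_2=\Big\{x\ge0:\ \sum_ax_{a,j}=q_j\text{ for all }j\Big\},\qquad f_2=0,$$
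where all vectors are integral. The function $f_1$ is M-concave by Fact 3. So is $f_2$, by exchanging two units of the same good. The points of $\mathcal X_1\cap\mathcal X_2$ are the allocations, and $F$ is their welfare.

An exchange affects at most two buyers. Each arc weight is therefore a signed sum of at most four values $v_a(y)$, with $y$ within the supply. We sample $v_a(y)$ by giving $y$ to buyer $a$ and nothing to the other real buyers. Estimating each value within $\eta/4$ changes only the constants in the proof of Theorem 3.

*Lower bound.* Take the construction of Theorem 2 with $b=1$ and $d=2$, so that its parameters are $K=k$ and $N=2k$. Give the buyers the valuations $v/(4k)$ and $c/(4k)$. The optimum opens the ring for the first buyer and gives the remaining goods to the second.

Let $S$ be the first buyer's bundle, and measure losses in units of $1/(4k)$.

- If $S$ contains both goods of a group, the second buyer misses that group, and the loss is at least $1$.
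- If $S$ is unbalanced in any other way, then $|S|\le k-1$. Hence $v(S)\le k+\varepsilon-1$, and the loss is again at least $1$.
- If $S$ is balanced but not open, the loss is at least $\varepsilon$.

Since $|S|/(4k)+\varepsilon\le1$, inequality (3) still holds. The observations depend on the code only through $v(S)/(4k)$, so the information bound also holds. The regret is therefore at least $\varepsilon T/(8k)\ge T^{2/3}/(32k)$. ∎
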